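\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float,fullpage}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{problem}[thm]{Problem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bmax}{b_{\max}}
\newcommand{\fopt}{f_{\mathrm{opt}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Differentially Private Integer Optimization with Convex\\ Piecewise Affine Objectives}
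\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han, Topcu and Pappas studied how to minimize a maximum of $m$ affine
functions of $d$ real variables when the offsets of these functions are
private and have sensitivity $\bmax$. This paper asks what happens when the
variables must be integers. The guarantees of known $\epsilon$-differentially
private mechanisms then degrade with $m$ or with the range of the variables.
We show that for the exponential mechanism, no data-independent prior removes
the dependence on the range. Using a data-dependent prior, we construct a
mechanism whose expected suboptimality is $O(d\bmax/\epsilon)$ regardless of
the range, the slopes and $m$. The same bound holds for every convex objective
of sensitivity $\bmax$. As a consequence, the optimal worst-case suboptimality
is $\Theta(\min\{d,m\}\bmax/\epsilon)$, as it is for real variables.
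\end{abstract}

\section{Introduction}

Many decisions that are computed from user data come in whole units. An
operator commits generators, dispatches vehicles or installs batteries, and
the published decision can reveal the demands from which it was computed.
Differential privacy~\cite{DMNS} limits this leakage by randomizing the
decision, at some loss in its quality.

Han, Topcu and Pappas~\cite{HTP} studied this loss for objectives of the form
$\max_{i\le m}\{a_i^Tx+b_i\}$ over a polytope in $\R^d$. The slopes $a_i$ are
public, and one user can change each offset $b_i$ by up to $\bmax$. They
considered perturbing the data, perturbing the solution, the exponential
mechanism~\cite{MT}, and a private subgradient method. The later analysis of
Bassily, Smith and Thakurta~\cite{BST} shows that the exponential mechanism
has expected suboptimality $O(d\bmax/\epsilon)$ on such problems. Neither the
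size of the polytope, nor the slopes, nor $m$ appears in this bound. The
reason is that a convex set shrunk by half toward a minimizer keeps a $2^{-d}$
fraction of its volume.

This reasoning fails for integer variables, because the shrunken set may lose
all of its integer points but one. Rounding a real solution does not help,
since its cost grows with the slopes and the rounded point may be infeasible.
Two general methods remain. Perturbing the data costs $O(m\bmax/\epsilon)$,
and $m$ is often exponential in $d$. The exponential mechanism over the set
$X$ of feasible integer points costs $O(\bmax\log|X|/\epsilon)$, which is
$O(d\bmax\log N/\epsilon)$ if each variable takes $N$ values.

Earlier work suggests that dependence on the range is hard to avoid in
discrete problems. Chaudhuri, Hsu and Song~\cite{CHS} show that it is
necessary for general objectives under $\epsilon$-differential privacy. Their
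large margin mechanism uses the weaker $(\epsilon,\delta)$ notion and still
pays for the number of near-optimal points. For quasi-convex objectives, some
dependence on the range is necessary even in one dimension and under the
weaker notion~\cite{CLNSS}. Other work treats particular combinatorial
problems~\cite{GLMRT}, fractional solutions of linear programs~\cite{HRRU},
lattice-valued noise for counts~\cite{DGGY}, and integer programming as a tool
for private variable selection~\cite{PBM}. Without privacy, Cheng et
al.~\cite{CZMB} study how integer variables affect sample complexity. We are
not aware of any bound for private integer convex minimization in which the
size of the problem enters only through $d$, even for $d=2$.

The main result of this paper is such a bound, with the optimal dependence on
$d$. We give an $\epsilon$-differentially private mechanism that always
returns a feasible integer point and has expected suboptimality
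$O(d\bmax/\epsilon)$ (Theorem~\ref{thm:main}). It is an exponential mechanism
whose prior depends on the data. With any fixed prior, the factor $\log|X|$ is
unavoidable (Theorem~\ref{thm:fixed}). The construction has two parts. A lemma
in the geometry of numbers shows that good priors exist, and a reweighting
procedure produces one that varies slowly with the data. We also prove a
matching lower bound and treat mixed-integer and unbounded problems. The
result concerns rates: the constant is large, and the running time is
polynomial in $|X|$ rather than in the length of the input.

\section{Problem statement}

\subsection{Differential privacy}

Databases come with a symmetric relation called adjacency, which describes the
changes that a single user can cause.

\begin{defn}[Differential privacy~\cite{DMNS}]
A randomized mechanism $M$ is $\epsilon$-differentially private if
$\PP(M(D)\in\mathcal{R})\le e^{\epsilon}\,\PP(M(D')\in\mathcal{R})$ for every
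event $\mathcal{R}$ and all adjacent databases $D$ and $D'$.
\end{defn}

Applying a data-independent map to the output preserves this property.

\subsection{Problem statement}

Let $\cP\subset\R^d$ be a compact convex set such that $X=\cP\cap\Z^d$ is
nonempty. We study the problem
\begin{equation}\label{eq:problem}
\underset{x}{\mathrm{min.}}\quad f(x,D)=\max_{i=1,\dots,m}\{a_i^Tx+b_i\}
\qquad\mathrm{s.t.}\quad x\in X,
\end{equation}
and write $\fopt(D)$ for its optimal value. As in~\cite{HTP}, the slopes and
$\cP$ are public, the database is $D=(b_1,\dots,b_m)\in\R^m$, and two
databases are adjacent when $\max_i|b_i-b_i'|\le\bmax$. In particular,
\begin{equation}\label{eq:sens}
f(\cdot,D)\text{ is convex, and }\;
\sup_{x\in\cP}|f(x,D)-f(x,D')|\le\bmax\;\text{ for adjacent }D,D'.
\end{equation}
The \emph{expected suboptimality} of a mechanism $M$ with values in $X$ is
$\E[f(M(D),D)-\fopt(D)]$.

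\begin{problem}\label{prob}
Find the smallest expected suboptimality that $\epsilon$-differentially
private mechanisms can guarantee on all problems of the
form~\eqref{eq:problem} with given $d$ and $m$. In particular, decide whether
it can be bounded in terms of $d$ and $\bmax/\epsilon$ alone.
\end{problem}

\subsection{Integer problems with convex objectives}

Our main mechanism uses only~\eqref{eq:sens}, so it also applies to other
adjacency relations and to objectives that are not piecewise affine.

\begin{example}[Integer programs]
Suppose that the system $a_i^Tx+b_i\le0$, $i=1,\dots,m$, has a solution in
$X$. A point of suboptimality $\alpha$ is then an integer point of $\cP$ that
violates no inequality by more than $\alpha$. This is the integer counterpart
of the low-sensitivity scalar-private programs of~\cite{HRRU}.
\end{example}

\begin{example}[Allocation of indivisible resources]
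An operator buys $x_j\ge0$ machines of type $j$ at price $\gamma_j$. Agent $i$
wants at most $\bar z_i$ units of service and values each at $c_i\ge0$. Given
nonnegative matrices $B$ and $E$ that describe consumption and capacity, the
net cost is
\[
\gamma^Tx-\max\{c^Tz:\;Bz\preceq Ex,\;0\preceq z\preceq\bar z\}.
\]
This extends the allocation example of~\cite{HTP} to several resources. The
cost is convex and piecewise affine in $x$, with one piece for each vertex of
the dual program. If one private demand $\bar z_i$ changes by at most one,
then~\eqref{eq:sens} holds with $\bmax=\max_ic_i$.
\end{example}

\begin{example}[Models with integer coefficients]
The average of $n$ convex losses $\cP\to[0,1]$, one for each user,
satisfies~\eqref{eq:sens} with $\bmax=1/n$. Our bound then gives excess
empirical risk $O(d/(\epsilon n))$ relative to the best integer model.
\end{example}

\section{Useful tools in privacy and convex geometry}

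This section collects one bookkeeping device and two geometric facts. All
logarithms are natural. Let $\cF$ be the set of bounded convex functions on
$\cP$, with $\norm{f-g}=\sup_{\cP}|f-g|$. We assign each $f\in\cF$ the value
$+\infty$ outside $\cP$.

\begin{defn}
A quantity $Q\colon\cF\to[0,\infty)$ is \emph{$L$-stable} if
$Q(f)\le e^{L\norm{f-g}}Q(g)$ for all $f,g\in\cF$.
\end{defn}

The following rules are immediate. A nonnegative linear combination of
$L$-stable quantities is $L$-stable. The product of an $L$-stable and an
$L'$-stable quantity is $(L+L')$-stable. If $Q$ is positive and $L$-stable,
then $Q^s$ is $|s|L$-stable and $f\mapsto Q(4f)$ is $4L$-stable.

The first geometric fact follows from Doignon's theorem~\cite{Doignon} that
the Helly number of $\Z^d$ is $2^d$. For a measure $\mu$, we write $|\mu|$ for
its total mass.

\begin{thm}[Integer centerpoints; Basu and Oertel~{\cite[Theorem 15]{BO}}]
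\label{thm:center}
For every nonzero finite measure $\mu$ on $\Z^d$ with finite support, there is
a point $o\in\Z^d$ such that every closed halfspace containing $o$ has measure
at least $2^{-d}|\mu|$.
\end{thm}

By separation, $o$ lies in the convex hull of the support of $\mu$. By an
affine change of coordinates, the theorem also holds with any residue class
$z+r\Z^d$ in place of $\Z^d$.

The second fact is a variant of the inequality
$\vol(K)\le2^d\vol(K\cap(-K))$, which Milman and Pajor~\cite{MP} proved for
convex bodies with centroid $0$. An exponential weight lets any interior point
play the role of the centroid.

\begin{lem}\label{lem:tilt}
Let $K\subset\R^d$ be a compact convex set with $0$ in its interior. Then
there is $\xi\in\R^d$ such that
\[
\int_Ke^{-\xi^Tx}\,dx\le2^d\vol(K\cap(-K)).
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:tilt}.
\end{proof}

\section{Privacy-preserving mechanisms}

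We first record what the two standard methods achieve on
problem~\eqref{eq:problem}. The remaining three subsections construct the new
mechanism.

\subsection{Noise acting on the problem data}

Perturbing the offsets, as proposed in~\cite{HTP}, works for any feasible set.
We use the $K$-norm noise of Hardt and Talwar~\cite{HT}.

\begin{thm}\label{thm:data}
Draw $w\in\R^m$ with density proportional to
$\exp(-\epsilon\norm{w}_\infty/\bmax)$, and output a minimizer of
$f(\cdot,D+w)$ over $X$. This mechanism is $\epsilon$-differentially private,
and its expected suboptimality is at most $2m\bmax/\epsilon$.
\end{thm}
\begin{proof}
By the triangle inequality, the density of $D+w$ changes by a factor of at
most $e^\epsilon$ between adjacent databases. The perturbed objective is
within $\norm{w}_\infty$ of the true one everywhere, so the suboptimality is
at most $2\norm{w}_\infty$. Finally, $\norm{w}_\infty$ has a Gamma
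distribution with mean $m\bmax/\epsilon$.
\end{proof}

The case of interest is therefore $m\gg d$.

\subsection{The exponential mechanism with a fixed prior}

Given a prior distribution $\nu$ on $X$ and a rate $\lambda\ge0$, the
exponential mechanism reports $x$ with probability proportional to
$\nu(x)e^{-\lambda f(x,D)}$. For uniform $\nu$ and
$\lambda=\epsilon/(2\bmax)$, it is $\epsilon$-differentially private with
expected suboptimality at most $2\bmax(1+\log|X|)/\epsilon$~\cite{MT,HTP}. In
the worst case, other choices of $\nu$ and $\lambda$ gain only a constant
factor.

\begin{thm}\label{thm:fixed}
Let $d\ge2$, let $N\ge6$ be an integer, let $0<\epsilon\le1$, and let
$\cP=[1,N]^{d-1}\times[0,1]$. There are $m=4d-2$ slopes with the following
property. If $\nu$ and $\lambda$ do not depend on $D$ and the resulting
exponential mechanism is $\epsilon$-differentially private, then its expected
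suboptimality on some database is at least
\[
\frac{\bmax}{4\epsilon}\log\frac{|X|}{4}.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

In the hard instances, a single optimal point lies next to a whole layer of
equally bad points. The prior should give the point about as much weight as
the layer, but which point and which layer these are depends on the data.

\subsection{Comparing integer points with low sensitivity}

The difference $f(y)-f(z)$ can change by $2\norm{f-g}$ when $f$ is replaced by
$g$. Convexity provides upper bounds on this difference that are much less
sensitive. For $f\in\cF$, $\theta\in(0,1]$ and $z,y\in X$, define
\begin{equation}\label{eq:kernel}
c^f_\theta(z,y)=\theta\Big[f\Big(z+\frac{y-z}{\theta}\Big)-f(z)\Big],
\qquad k^f_\theta(z,y)=\exp\big(-c^f_\theta(z,y)\big).
\end{equation}
Thus $k^f_\theta(z,y)>0$ exactly when $y$ is reached from $z$ by moving a
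fraction $\theta$ of the way to a point of $\cP$. We regard $k^f_\theta(z,y)$
as the extent to which $y$ is a good substitute for $z$, and we drop the
superscript when $f$ is fixed.

\begin{lem}\label{lem:kernel}
For all $f\in\cF$, $x,y,z\in X$ and $\sigma,\theta\in(0,1]$:
\begin{enumerate}
\item[(a)] $k_\theta(z,z)=1$, $\;k_1(z,y)=e^{f(z)-f(y)}$, and
$k^{4f}_\theta(z,y)=k^f_\theta(z,y)^4$;
\item[(b)] $f\mapsto k^f_\theta(z,y)$ is $2\theta$-stable;
\item[(c)] $k_\sigma(z,y)\le k_\theta(z,y)$ if $\sigma\le\theta$;
\item[(d)] $k_{\sigma+\theta}(z,y)\ge k_\sigma(z,x)\,k_\theta(x,y)$ if
$\sigma+\theta\le1$.
\end{enumerate}
\end{lem}
\begin{proof}
Parts (a) and (b) follow from~\eqref{eq:kernel}, since the set of pairs on
which $k^f_\theta$ vanishes does not depend on $f$. Part (c) is the
monotonicity of difference quotients of a convex function.

For (d), we may assume that $v=z+(x-z)/\sigma$ and $w=x+(y-x)/\theta$ lie in
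$\cP$, since otherwise the right side is zero. Put
$\tau=(1-\theta)\sigma+\theta$. Then
$y=(1-\tau)z+(1-\theta)\sigma v+\theta w$, so $z+(y-z)/\tau$ is the convex
combination $[(1-\theta)\sigma v+\theta w]/\tau$. Hence
\begin{align*}
c_\tau(z,y)&\le(1-\theta)\sigma\,[f(v)-f(z)]+\theta\,[f(w)-f(z)]\\
&=(1-\theta)\,c_\sigma(z,x)+c_\theta(x,y)+\theta\,c_1(z,x)\\
&\le c_\sigma(z,x)+c_\theta(x,y),
\end{align*}
where the last step uses (c). Since $\tau\le\sigma+\theta$, another use of (c)
gives (d).
\end{proof}

The next lemma replaces the volume argument of the continuous case. Shrink a
convex set $K$ by a factor $r$ toward each of its integer points $z$. Whatever
weights are placed on these copies, some integer point lies in an $r^{-O(d)}$
fraction of them.

\begin{lem}\label{lem:geometry}
Let $K\subset\R^d$ be compact and convex, let $\mu$ be a nonzero finite
measure on $K\cap\Z^d$, and let $r\ge2$ be an integer. Then there is
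$y\in K\cap\Z^d$ such that
\[
\mu\{z:\;z+r(y-z)\in K\}\ge(8r^2)^{-d}|\mu|.
\]
\end{lem}
\begin{proof}
The statement involves only the integer points of $K$. Replacing $K$ by a
small closed neighborhood with the same integer points, we may assume that
they all lie in its interior.

Choose a residue class $\Gamma$ modulo $r\Z^d$ with
$\mu(\Gamma)\ge r^{-d}|\mu|$. Theorem~\ref{thm:center}, applied to the
restriction of $\mu$ to $\Gamma$, gives a centerpoint in $K\cap\Gamma$.
Translate it to the origin, so that $\Gamma=r\Z^d$ and $0$ is interior to $K$.
Take $\xi$ from Lemma~\ref{lem:tilt}, and set
\[
S=\{z\in K\cap\Gamma:\;\xi^Tz\le0\},\qquad B=K\cap(-K),\qquad
\delta=\frac1{2(r-1)}.
\]
The centerpoint property gives $\mu(S)\ge(2r)^{-d}|\mu|$. (This is trivial if
$\xi=0$.)

Let $\{z_1,\dots,z_n\}$ be a maximal subset of $S$ for which the sets
$z_i+\delta B$ are pairwise disjoint. These sets lie in $(1+\delta)K$. The
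centroid of $z_i+\delta B$ is $z_i$, so by Jensen's inequality the average of
$e^{-\xi^Tx/(1+\delta)}$ over it is at least $1$. Therefore
\[
n\,\delta^d\vol(B)\le\int_{(1+\delta)K}e^{-\xi^Tx/(1+\delta)}\,dx
\le(1+\delta)^d\,2^d\vol(B),
\]
and $n\le2^d(2r-1)^d\le(4r)^d$.

By maximality, every $z\in S$ satisfies $z_i-z\in2\delta B$ for some $i$.
Hence one index $i$ works for a set of points $z$ of measure at least
$(8r^2)^{-d}|\mu|$. Put $y=(1-1/r)z_i$. This is an integer point because
$z_i\in r\Z^d$, and it lies in $K$ because $0$ and $z_i$ do. For each of these
points $z$,
\[
z+r(y-z)=(r-1)(z_i-z)\in B\subseteq K.\qedhere
\]
\end{proof}

\begin{rem}
The set $B$ is a Macbeath region, and comparing caps with such regions is the
idea behind the cap covering theorem~\cite{BL}. Fixing a residue class so that
certain convex combinations are integral is also used by Dadush, Eisenbrand
and Rothvoss~\cite{DER}, with a modulus of order $d$. Here the modulus does
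not grow with $d$, which avoids a factor $\log d$ in the final bound.
\end{rem}

We now bring in the objective. For an integer $q\ge2$, let
\begin{equation}\label{eq:H}
H(q)=3d\log(4q)+2.
\end{equation}

\begin{lem}\label{lem:common}
For every $f\in\cF$, every nonzero finite measure $\mu$ on $X$ and every
integer $q\ge2$, there is $y\in X$ such that
\[
\sum_{z\in X}\mu(z)\,k_{1/q}(z,y)\ge e^{-H(q)}|\mu|.
\]
\end{lem}
\begin{proof}
Choose a residue class $\Gamma$ modulo $2q\Z^d$ with
$\mu(\Gamma)\ge(2q)^{-d}|\mu|$, and let $z_0$ minimize $f$ on $X\cap\Gamma$.
Partition $X\cap\Gamma$ into the sets
\[
S_j=\{z\in X\cap\Gamma:\;(j-1)q\le f(z)-f(z_0)<jq\},\qquad j=1,2,\dots
\]
Since $\sum_{j\ge1}e^{1-j/2}<5$, some $j$ satisfies
$\mu(S_j)\ge\frac15e^{1-j/2}\mu(\Gamma)$.

Apply Lemma~\ref{lem:geometry} with $\Gamma$ in place of $\Z^d$, with
$K=\conv(S_j)$, with the restriction of $\mu$ to $S_j$, and with $r=2q-1$. We
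obtain a point $y'\in K\cap\Gamma$ and a set $S\subseteq S_j$ with
$\mu(S)\ge(32q^2)^{-d}\mu(S_j)$ such that
\[
w_z:=z+(2q-1)(y'-z)\in K\qquad\text{for all }z\in S.
\]
Put $y=y'+(z_0-y')/(2q)$. This point belongs to $X$, because
$z_0-y'\in2q\Z^d$ and $\cP$ is convex. For $z\in S$ we have
$z+q(y-z)=(z_0+w_z)/2$. As $f\le f(z_0)+jq$ on $K$, the value of $f$ at this
midpoint is at most $f(z_0)+jq/2$. Hence
\[
c_{1/q}(z,y)\le\frac1q\Big(\frac{jq}2-(j-1)q\Big)=1-\frac j2 .
\]
The sum in the statement is therefore at least
$e^{j/2-1}\mu(S)\ge\frac15(64q^3)^{-d}|\mu|\ge e^{-H(q)}|\mu|$.
\end{proof}

\subsection{Refining a data-dependent prior}

By the minimax theorem, Lemma~\ref{lem:common} gives each $f$ a distribution
that puts substantial weight on substitutes for every point. This distribution
may change abruptly with $f$, so it cannot be used directly. What we need is
the following.

\begin{defn}\label{def:prior}
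Let $\theta\in(0,1]$ and $A\ge0$. A \emph{$(\theta,A)$-prior} assigns to each
$f\in\cF$ a strictly positive probability distribution $p_f$ on $X$ such that
\begin{enumerate}
\item[(i)] $f\mapsto p_f(y)$ is $\theta$-stable for every $y\in X$;
\item[(ii)] $\sum_{y\in X}k^f_\theta(z,y)\,p_f(y)\ge e^{-A}$ for every
$f\in\cF$ and $z\in X$.
\end{enumerate}
\end{defn}

Since $k_\theta(z,z)=1$, the uniform distribution is a
$(\theta,\log|X|)$-prior for \emph{every} $\theta$. We may therefore start
with a very small $\theta$ and let it grow in exchange for a smaller $A$.
Algorithm~\ref{alg:refine} makes one such exchange. In each iteration,
$u_t(z)$ measures how well the current weights cover $z$, and one unit of
weight is added to the substitutes of the poorly covered points.

\begin{algorithm}[H]
Input: $\theta$, a prior $p$, and $f\in\cF$. All sums range over $X$.
\begin{enumerate}
\item Set $\pi:=p_{4f}$ and $w_0:=(p_f+\pi)/2$.
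\item For $t=0,1,\dots,19$, compute:
\begin{enumerate}
\item $u_t(z):=\sum_yk^f_{2\theta}(z,y)\,w_t(y)$ and
$\Phi_t:=\sum_z\pi(z)\,u_t(z)^{-4}$;
\item $\rho_t(y):=\Phi_t^{-1}\sum_z\pi(z)\,u_t(z)^{-5}\,k^f_{2\theta}(z,y)$;
\item $w_{t+1}(y):=w_t(y)\,(1+\rho_t(y))$.
\end{enumerate}
\item Output $p'_f:=w_{20}/21$.
\end{enumerate}
\caption{Refinement of a prior.\label{alg:refine}}
\end{algorithm}

\begin{lem}\label{lem:refine}
Let $\kappa=4\cdot22^{20}$, let $q\ge\kappa$ be an integer, and let
$\theta=1/q$. If $p$ is a $(\theta,A)$-prior, then the output $p'$ of
Algorithm~\ref{alg:refine} is a
$\big(\kappa\theta,\;\frac34A+H(q)+5\big)$-prior.
\end{lem}
\begin{proof}
See Appendix~\ref{app:refine}.
\end{proof}

\begin{rem}
The update is modeled on multiplicative methods for covering
programs~\cite{Young,GK}. Kuhn and Wattenhofer~\cite{KW} showed that a
constant number of parallel rounds reduces the approximation ratio for
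fractional domination to a small power of its trivial value, and
Lemma~\ref{lem:refine} does the same for the ratio $e^A$. In their setting,
using few rounds limits communication. Here it limits the sensitivity to $f$.
\end{rem}

\subsection{The exponential mechanism with a refined prior}

The mechanism refines the uniform prior until $\theta$ reaches $1$.

\begin{algorithm}[H]
\begin{enumerate}
\item Let $J\ge0$ be the least integer with $(3/4)^J\log|X|\le1$. Let
$p^{(J)}$ be the uniform prior.
\item For $j=J,J-1,\dots,1$, define $p^{(j-1)}$ from $p^{(j)}$ by
Algorithm~\ref{alg:refine} with $\theta=\kappa^{-j}$.
\item Set $h:=\epsilon f(\cdot,D)/(4\bmax)$. Output $y\in X$ with probability
proportional to $p^{(0)}_h(y)\,e^{-h(y)}$.
\end{enumerate}
\caption{$\epsilon$-differentially private integer minimization.\label{alg:main}}
\end{algorithm}

\begin{thm}\label{thm:main}
Let the functions $f(\cdot,D)\in\cF$ satisfy~\eqref{eq:sens}, and let
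$C=3100$. For every $\epsilon>0$, the mechanism $M$ of
Algorithm~\ref{alg:main} is $\epsilon$-differentially private. For every $D$
and $t\ge0$, it satisfies
\begin{equation}\label{eq:tail}
\PP\Big[f(M(D),D)-\fopt(D)\ge\frac{4\bmax}{\epsilon}(Cd+t)\Big]\le e^{-t}.
\end{equation}
Its expected suboptimality is at most $4(Cd+1)\bmax/\epsilon$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:refine}, $p^{(j)}$ is a $(\kappa^{-j},A_j)$-prior, where
$A_J=\log|X|$ and $A_{j-1}=\frac34A_j+H(\kappa^j)+5$. We have
$\sum_{j\ge1}(3/4)^{j-1}=4$, $\sum_{j\ge1}j(3/4)^{j-1}=16$ and
$\log\kappa<63.3$. Thus, by~\eqref{eq:H},
\[
A_0\le1+\sum_{j\ge1}\Big(\frac34\Big)^{j-1}
\big[3d(j\log\kappa+\log4)+7\big]\le29+3056\,d\le Cd .
\]
So $p:=p^{(0)}$ is a $(1,Cd)$-prior.

As a function of $h$, the weight $p_h(y)e^{-h(y)}$ is $2$-stable, and so is
its sum over $y$. Each output probability is therefore $4$-stable. Adjacent
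databases give functions $h$ and $h'$ with $\norm{h-h'}\le\epsilon/4$, which
proves privacy.

Let $z$ minimize $h$ on $X$. Definition~\ref{def:prior}(ii) and
Lemma~\ref{lem:kernel}(a) give $\sum_yp_h(y)e^{h(z)-h(y)}\ge e^{-Cd}$. Hence
the probability of the output $y$ is at most $p_h(y)\,e^{Cd+h(z)-h(y)}$.
Summing over the points with $h(y)-h(z)\ge Cd+t$ gives~\eqref{eq:tail}, and
integrating over $t$ gives the bound on the expectation.
\end{proof}

The size of $X$ affects only the number $J$ of refinements. The early
refinements have a large value of $H$, but it grows only linearly in $j$,
while the later refinements discount it geometrically. To run the mechanism,
it suffices to compute $p^{(j)}_{4^ih}$ for $0\le i\le j\le J$. This takes
$O((J+1)^2|X|^2)$ real arithmetic operations and evaluations
of~\eqref{eq:kernel}, where $J=O(\log\log|X|)$.

\section{Optimality and extensions}

\subsection{The optimal rate}

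A standard packing argument, as in~\cite{HT}, completes the solution of
Problem~\ref{prob}.

\begin{thm}\label{thm:rate}
Let $d\ge1$, $m\ge2$ and $0<\epsilon\le1$. For every choice of $\cP$ and of
the slopes, some $\epsilon$-differentially private mechanism has expected
suboptimality $O(\min\{d,m\}\bmax/\epsilon)$ on all databases. For some choice
of $\cP$ and of the slopes, every such mechanism has expected suboptimality at
least $\min\{d,m\}\bmax/(60\epsilon)$ on some database.
\end{thm}
\begin{proof}
The upper bound follows from Theorems~\ref{thm:data} and~\ref{thm:main}.

For the lower bound, let $\ell=\min\{d,\lfloor m/2\rfloor\}\ge\min\{d,m\}/3$,
let $\cP=[0,1]^\ell\times\{0\}^{d-\ell}$, and let
$n=\lceil\ell/(4\epsilon)\rceil$. For $s\in X$, let $D_s$ be the database with
\[
f(x,D_s)=n\bmax\max_{i\le\ell}|x_i-s_i|,
\]
where pieces are repeated if $m>2\ell$. The slopes do not depend on $s$, and
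any two of these databases are joined by $n$ adjacency steps. Let
$\beta=\min_s\PP(M(D_s)=s)$. For any fixed $s'$, privacy gives
\[
1=\sum_s\PP(M(D_{s'})=s)\ge\beta\big(1+(2^\ell-1)e^{-n\epsilon}\big)
\ge\beta\,(1+e^{-5/4}),
\]
since $n\epsilon\le\ell/4+1$ and $2^\ell-1\ge e^{(\ell-1)/4}$. Thus
$\beta\le4/5$. On $D_s$, every output other than $s$ has suboptimality
$n\bmax$. For some $s$, the expected suboptimality is therefore at least
$n\bmax/5\ge\ell\bmax/(20\epsilon)$.
\end{proof}

\begin{rem}
It matters that $X$ consists of \emph{all} integer points of a convex set.
Suppose instead that the feasible set is $\{(j,j^2):1\le j\le N\}$, and that
the pieces are $\alpha(2ix_1-x_2-i^2)+\beta_i$ for $1\le i\le N$, with
$\beta_i\in[0,\alpha]$. Piece $i$ equals $\beta_i-\alpha(i-j)^2$ at $(j,j^2)$,
so the objective there equals $\beta_j$. This is an arbitrary selection
problem with $N$ candidates. The same packing argument gives a lower bound of
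order $\bmax\log N/\epsilon$, although the objective is convex and $d=2$.
\end{rem}

\subsection{Mixed-integer and unbounded problems}

Because the bound in Theorem~\ref{thm:main} does not involve $|X|$, we can
refine the lattice or enlarge $\cP$ without weakening it.

\begin{thm}\label{thm:ext}
Let $f$ be as in~\eqref{eq:problem}. In each of the following cases, if the
feasible set is nonempty, there is an $\epsilon$-differentially private
mechanism that returns a feasible point and has expected suboptimality at most
$(4Cd+5)\bmax/\epsilon$.
\begin{enumerate}
\item[(a)] The feasible set is $\cP\cap(\Z^n\times\R^{d-n})$, where $\cP$ is
compact and convex.
\item[(b)] The feasible set is $\cP\cap\Z^d$, where $\cP$ is closed and
convex, and $\max_ia_i^Tx\to\infty$ as $\norm{x}_2\to\infty$ in $\cP$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Let $G=\max_i\norm{a_i}_2$, and choose $\eta>0$ with
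$G\eta\sqrt d\le\bmax/\epsilon$. Put
\[
X'=\big(\cP+\{0\}^n\times[-\eta/2,\eta/2]^{d-n}\big)\cap
\big(\Z^n\times\eta\Z^{d-n}\big).
\]
Every feasible point is within distance $\eta\sqrt d/2$ of $X'$, and every
point of $X'$ is within the same distance of a feasible point. After rescaling
the last $d-n$ coordinates, Theorem~\ref{thm:main} applies to $X'$. Run the
mechanism on $X'$ and return a feasible point nearest to its output. Since $f$
is $G$-Lipschitz, this adds at most $G\eta\sqrt d\le\bmax/\epsilon$ to the
suboptimality.

(b) For large integers $R$, let $P_R(y,D)$ be the probability that
Algorithm~\ref{alg:main}, run on $\cP\cap[-R,R]^d$, outputs $y$. The proof of
Theorem~\ref{thm:main} shows that
\[
P_R(y,D)\le\exp\big(\epsilon\norm{D-D'}_\infty/\bmax\big)\,P_R(y,D')
\qquad\text{for all }D,D'.
\]
The functions $P_R(y,\cdot)$ are thus bounded and equicontinuous, and there
are countably many $y$. By a diagonal argument, a subsequence converges for
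all $(y,D)$ to a limit $P(y,D)$, which satisfies the same inequality. Fix $D$.
Each sublevel set of $f(\cdot,D)$ in $\cP\cap\Z^d$ is finite, and the cube
contains a minimizer once $R$ is large. By~\eqref{eq:tail}, the finite set of
points with suboptimality below $4\bmax(Cd+t)/\epsilon$ has mass at least
$1-e^{-t}$ under $P(\cdot,D)$, for every $t\ge0$. The total mass is at most
$1$ by Fatou's lemma. Hence $P(\cdot,D)$ is a probability distribution that
satisfies~\eqref{eq:tail}.
\end{proof}

\section{Conclusions}

Requiring integer variables changes the worst-case cost of privately
minimizing a convex piecewise affine function by at most a constant factor.
The optimal expected suboptimality is $\Theta(\min\{d,m\}\bmax/\epsilon)$, and
the bound $O(d\bmax/\epsilon)$ holds for all convex objectives of sensitivity
$\bmax$. Integrality does change how this rate is attained. For real
variables, the exponential mechanism with the uniform prior suffices. For
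integer variables, its prior must depend on the data.

We have not optimized the constant $C$, and with its present value the bound
improves on $2\bmax(1+\log|X|)/\epsilon$ only when the range is extremely
large. It remains open whether a small constant is possible. It is also open
whether the optimal rate can be reached, for fixed $d$, in time polynomial in
the length of the input.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:tilt}}\label{app:tilt}
\begin{proof}
The function $\xi\mapsto\int_Ke^{-\xi^Tx}\,dx$ is smooth. It tends to infinity
with $\norm{\xi}_2$, because $0$ is interior to $K$. Let $\xi$ be a minimizer
and $Z$ the minimum value. The gradient vanishes at $\xi$, so the probability
density $e^{-\xi^Tx}/Z$ on $K$ has mean zero.

Let $Y$ be the sum of two independent samples from this density. Then
$\E Y=0$, and $Y$ has density
\[
Z^{-2}e^{-\xi^Ts}\,V(s),\qquad\text{where }V(s)=\vol(K\cap(s-K)).
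\]
On the interior of $2K$, the function $V$ is positive, and it is log-concave
by the Brunn--Minkowski inequality. Hence $\psi(s)=e^{\xi^Ts/2}/V(s)$ is
convex there. By Jensen's inequality,
\[
\frac1{V(0)}=\psi(\E Y)\le\E\,\psi(Y)
=\frac1{Z^2}\int_{2K}e^{-\xi^Ts/2}\,ds=\frac{2^d}{Z}.
\]
Thus $Z\le2^dV(0)$, as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
\begin{proof}
Write $x=(x',x_d)$. The set $X$ consists of the two layers $x_d=0$ and
$x_d=1$, each with $|X|/2$ points. Put
\[
T=\frac{\bmax}{2\epsilon}\log\frac{|X|}4 .
\]
Since $|X|\ge12$ and $\epsilon\le1$, we have $T\ge\bmax/2$. For each $z\in X$,
define a function $f_z$ by
\[
f_{(z',0)}(x)=T\max\{x_d,\;\norm{x'-z'}_\infty-Nx_d\},\qquad
f_{(z',1)}(x)=f_{(z',0)}(x',1-x_d).
\]
Together these functions use $4d-2$ slopes. Each of them is the restriction to
$\cP$ of some $f(\cdot,D)$, obtained by giving the unused slopes very negative
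offsets. The function $f_z$ vanishes at $z$, is at least $T$ on the rest of
$X$, and equals $T$ on the whole layer that does not contain $z$.

If $\nu(z)=0$ for some $z$, the suboptimality on $f_z$ is at least $T$ and we
are done. So assume that $\nu$ is positive.

We first bound $\lambda$. In $f_{(z',0)}$, lower the offset of the piece
$Tx_d$ by $\bmax$. The value at $(z',0)$ remains $0$. The value at $(z',1)$
drops by $\bmax$, since $T-\bmax\ge-TN$. The ratio of the probabilities of
these two outputs therefore changes by the factor $e^{\lambda\bmax}$. Privacy
allows a factor of at most $e^{2\epsilon}$, so $\lambda\le2\epsilon/\bmax$ and
$e^{\lambda T}\le|X|/4$.

Now let $L$ be a layer with $\nu(L)\ge1/2$, and let $z$ be a point of least
prior mass in the other layer. Then $\nu(z)\le1/|X|$. On $f_z$, the mechanism
outputs $z$ with probability at most
\[
\frac{\nu(z)}{e^{-\lambda T}\nu(L)}\le\frac{2e^{\lambda T}}{|X|}\le\frac12 .
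\]
Its expected suboptimality is thus at least $T/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:refine}}\label{app:refine}
\begin{proof}
All the weights $w_t(y)$ are positive, and so are $u_t(z)\ge w_t(z)$ and
$\Phi_t$. By the definition of $\rho_t$,
\[
\sum_yw_t(y)\rho_t(y)=\Phi_t^{-1}\sum_z\pi(z)\,u_t(z)^{-5}u_t(z)=1 .
\]
Hence $\sum_yw_t(y)=t+1$, and $p'_f$ is a strictly positive probability
distribution.

\paragraph{Stability.}
Put $L_t=4\theta\cdot22^t$. The entries of $\pi$, $k_{2\theta}$ and $w_0$ are
$L_0$-stable. Suppose that the entries of $w_t$ are $L_t$-stable. Then
$u_t(z)$ is $2L_t$-stable, $\Phi_t$ is $(1+8)L_t$-stable, and the sum in
step~2(b) is $(1+10+1)L_t$-stable. It follows that $\rho_t(y)$ and
$1+\rho_t(y)$ are $21L_t$-stable, so $w_{t+1}(y)$ is $L_{t+1}$-stable. By
induction, $p'_f(y)$ is $L_{20}$-stable, and $L_{20}=\kappa\theta$. This
proves property (i) of Definition~\ref{def:prior}.

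\paragraph{Consequences of the hypothesis.}
Fix $f$, and write $H=H(q)$ and $\phi_t=\frac14\log\Phi_t$. Property (ii) of
$p$ for the function $4f$, together with Lemma~\ref{lem:kernel}(a), gives
\begin{equation}\label{eq:fourth}
\sum_y\pi(y)\,k_\theta(z,y)^4\ge e^{-A}\qquad\text{for every }z\in X.
\end{equation}
Property (ii) for $f$ itself, together with Lemma~\ref{lem:kernel}(c), gives
$u_0(z)\ge e^{-A}/2$ for every $z$. Hence $\phi_0\le A+1$. Note also that
$w_t$ and $u_t$ are nondecreasing in $t$, so $\Phi_t$ is nonincreasing.

\paragraph{Progress in four iterations.}
Let $0\le t\le16$, and define $\mu(z)=\pi(z)\,u_{t+4}(z)^{-5}$. By Jensen's
inequality, $|\mu|\ge\Phi_{t+4}^{5/4}=e^{5\phi_{t+4}}$.
Lemma~\ref{lem:common} provides $y^*\in X$ with
\[
\sum_z\mu(z)\,k_\theta(z,y^*)\ge e^{5\phi_{t+4}-H}.
\]
Put $R=\exp(5\phi_{t+4}-4\phi_t-H)$. For $t\le s\le t+3$ we have
$\Phi_s\le\Phi_t$ and $u_s\le u_{t+4}$. By Lemma~\ref{lem:kernel}(d), every
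$y\in X$ therefore satisfies
\[
\rho_s(y)\ge\Phi_t^{-1}\sum_z\mu(z)\,k_\theta(z,y^*)\,k_\theta(y^*,y)
\ge R\,k_\theta(y^*,y).
\]
Since $w_t\ge\pi/2$, these four updates give
$w_{t+4}(y)\ge\frac12R^4\,\pi(y)\,k_\theta(y^*,y)^4$. Summing over $y$ and
applying~\eqref{eq:fourth} at $y^*$, we obtain
\[
21\ge t+5\ge\tfrac12R^4e^{-A}.
\]
As $\log42<4$, this implies $\log R\le A/4+1$, that is,
\begin{equation}\label{eq:contract}
\phi_{t+4}\le\frac45\,\phi_t+\frac15\Big(H+\frac A4+1\Big).
\end{equation}
Apply~\eqref{eq:contract} for $t=0,4,8,12,16$. With $\eta=(4/5)^5<1/3$, the
result is
\begin{equation}\label{eq:phi}
\phi_{20}\le\eta\,(A+1)+(1-\eta)\Big(H+\frac A4+1\Big)\le\frac A2+H+1 .
\end{equation}

\paragraph{Coverage of every point.}
Fix $z\in X$, and put $U=\sum_yk_{3\theta}(z,y)\,w_{20}(y)>0$. By
Lemma~\ref{lem:kernel}(d), $U\ge k_\theta(z,x)\,u_{20}(x)$ for every $x\in X$.
Using~\eqref{eq:fourth} once more,
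\[
e^{4\phi_{20}}=\sum_x\pi(x)\,u_{20}(x)^{-4}
\ge U^{-4}\sum_x\pi(x)\,k_\theta(z,x)^4\ge U^{-4}e^{-A}.
\]
Thus $U\ge\exp(-\phi_{20}-A/4)$. Finally, $3\theta\le\kappa\theta\le1$ and
$\log21<4$, so Lemma~\ref{lem:kernel}(c) and~\eqref{eq:phi} give
\[
\sum_yk_{\kappa\theta}(z,y)\,p'_f(y)\ge\frac U{21}
\ge\exp\Big(-\frac34A-H-5\Big).
\]
This is property (ii) of Definition~\ref{def:prior}.
\end{proof}

\end{document}
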